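# The Computational Complexity of Significativity Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

The significativity of an agreement value, introduced by Casagrande, Fabris, Girometti, and Pagliarini, is the fraction of the $n\times n$ confusion matrices over $m$ tests that score below it. The known exact algorithm enumerates these matrices, and the known estimator cannot resolve values close to $1$. This work proves that exact evaluation is #P-hard, already for $2\times2$ matrices, for Cohen's $\kappa$, Scott's $\pi$, Fleiss's $\kappa$, Yule's $Y$, the Matthews correlation, and information agreement. For Cohen's $\kappa$ and information agreement, it is #P-hard for every fixed number of classes. The reductions are deterministic or zero-error randomised. In contrast, the $p$-value associated with the $\kappa$-significativity admits a fully polynomial randomised approximation scheme. However small it is, it can be estimated with relative error $\varepsilon$ in time polynomial in $n$, $\log m$, $1/\varepsilon$, and the length of the threshold.

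## 1 Introduction

Two classifiers that label the same data are compared through their confusion matrix, which an agreement measure condenses into one number. Common choices include Cohen's $\kappa$ [7] and information agreement (IA) [5]. The number is then read against a conventional scale, such as that of Landis and Koch [13], whose boundaries have no mathematical justification.

Casagrande, Fabris, Girometti, and Pagliarini [6] proposed an objective replacement. The *significativity* $\varrho_{\sigma,n,m}(c)$ is the probability that the measure $\sigma$ is lower than $c$ on a uniformly random $n\times n$ confusion matrix over $m$ tests. Thus, $1-\varrho_{\sigma,n,m}(c)$ is a $p$-value, akin to that of the volume test of Diaconis and Efron [9].

Two algorithms are given in [6]. The exact one visits all the matrices, so it is exponential in the number of digits of $m$ even for two classes. The Monte Carlo one has a small additive error, but the $p$-value of a fixed positive $\kappa$ on a large data set is exponentially small in $n^2$. With ten classes and $\kappa=0.7$, it is below $10^{-34}$, and sampling simply returns $0$. This leaves two questions. Can the index be computed efficiently? Can its $p$-value at least be approximated with a small relative error?

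The literature on contingency tables answers neither. Counting tables with prescribed margins is #P-hard when the size of the table grows [8, 10], but it is polynomial for any fixed size by Barvinok's algorithm [4]. Recent approximation schemes [15] concern prescribed margins and cell bounds, which are linear constraints, whereas $\kappa\ge c$ is a non-convex quadratic constraint. Abraham [1] accelerates many exact tests under multinomial and hypergeometric laws, with costs that are powers of the sample size, and proves a conditional lower bound for arbitrary separable statistics. We know of no earlier #P-hardness result for a standard statistic on tables of a fixed size.

This work answers the first question negatively, unless #P is easy. For two classes, the exact significativity of Cohen's $\kappa$, Scott's $\pi$, and Fleiss's $\kappa$ is #P-complete under deterministic reductions. Even deciding whether a value can be obtained from $m$ tests, an exact form of the consistency question studied in [11], is NP-complete. Under zero-error randomised reductions, hardness also holds:

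- for $\kappa$ inside every subinterval of $(0,1)$, hence inside each positive band of the Landis–Koch scale;
- for $\kappa$ and IA with any fixed number of classes;
- for Yule's $Y$ and the Matthews correlation.

The second question has a positive answer for $\kappa$, for all $n$, $m$, and $c$.

The reductions show that matrices with equal or nearly equal agreement encode square roots modulo an integer, or divisors in a short interval. Two arithmetic ingredients are adapted from earlier work. Lemma 1 is a variant of the construction of Manders and Adleman [14]. Lemma 3 is a counting version of the folklore encoding of subset sums by divisors, which Arora and Barak [3] credit to Alon and Kilian. The approximation scheme rests on a different fact: up to polynomial factors, the tail of $\kappa$ is governed by the diagonal of the matrix.

Section 2 fixes the notation. Sections 3 and 4 prove the hardness results. Section 5 presents the approximation scheme, whose analysis is completed in Appendix A. Section 6 discusses the scope of the results.

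## 2 Basic Notions and Notation

Logarithms are natural and $n\ge2$. Let $\mathcal M_{n,m}$ be the set of the matrices in $\mathbb N^{n\times n}$ whose entries sum to $m$. It has $\binom{m+n^2-1}{m}$ elements, and
$$\varrho_{\sigma,n,m}(c)=\frac{|\{M\in\mathcal M_{n,m}\mid\sigma(M)<c\}|}{|\mathcal M_{n,m}|}.$$

For $M\in\mathcal M_{n,m}$, we write $r_i$ and $s_j$ for the row and column sums, $t$ for the trace, and $w=m-t$ for the number of disagreements. *Cohen's $\kappa$* is defined by
$$1-\kappa=\frac{mw}{D},\qquad D=m^2-\sum_i r_is_i. \tag{1}$$
*Scott's $\pi$*, which equals Fleiss's $\kappa$ for two classifiers, has $(r_i+s_i)^2/4$ in place of $r_is_i$. Both are set to $1$ when all the tests fall in one diagonal cell.

*Information agreement* is the mutual information $I$ of the distribution $M/m$ divided by the smaller of its two marginal entropies. For $n=2$, *Yule's $Y$* and the *Matthews correlation* $\phi$ are
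$$Y=\frac{\sqrt\omega-1}{\sqrt\omega+1}\quad\text{with}\quad\omega=\frac{M_{11}M_{22}}{M_{12}M_{21}},\qquad\qquad \phi=\frac{\det M}{\sqrt{r_1r_2s_1s_2}},$$
where $Y=1$ if $\omega=\infty$. On the matrices where IA, $\omega$, or $\phi$ reads $0/0$, the measure may take any values from a finite set that does not depend on $m$.

For $n=2$, let $u=M_{11}-M_{22}$ and $v=M_{12}-M_{21}$. The matrices in $\mathcal M_{2,m}$ correspond bijectively to the integer triples $(w,u,v)$ such that
$$|v|\le w,\qquad |u|\le m-w,\qquad v\equiv w,\quad u\equiv m-w\pmod 2. \tag{2}$$
Since $r_1-r_2=u+v$ and $s_1-s_2=u-v$,
$$1-\kappa=\frac{2mw}{m^2-u^2+v^2},\qquad 1-\pi=\frac{2mw}{m^2-u^2}. \tag{3}$$

### 2.1 Counting Problems and Reductions

The integer $m$ and the rational $c$ are written in binary, as the entries of a confusion matrix are. A function is *#P-hard* if an oracle for it lets us compute every function in #P in polynomial time. It is *#P-hard under Las Vegas reductions* if the same holds with a randomised algorithm that never errs and has polynomial expected time. In either case, a polynomial algorithm for the function would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

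All the reductions start from #Partition. Given positive integers $a_1,\dots,a_k$, it asks for the number $Z$ of the vectors $e\in\{\pm1\}^k$ such that $\sum e_ia_i=0$. Computing $Z$ is #P-complete, and deciding whether $Z>0$ is NP-complete [12, 16].

A *tie at $c$* is a matrix whose agreement value equals $c$. The values in Eqs. (1) and (3) have denominators at most $m^2$. So, if $c$ has denominator $b$, the significativities of $c$ and $c+1/(bm^2)$ determine the number of ties at $c$.

## 3 Exact Significativity of Cohen's $\kappa$

### 3.1 A Deterministic Reduction

We first turn #Partition into a quadratic congruence of a special form.

**Lemma 1.** *From an instance of #Partition, one can compute in polynomial time an odd $H>0$ and a multiple $K>H$ of $4$ such that*
$$\mathcal X=\{x\in\mathbb Z\mid 0<x<H,\ K\text{ divides }x(H-x)\}$$
*has $2Z$ elements and does not change when $K$ is replaced by $K/2$ or $K/4$.*

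*Proof.* Let $(b_1,\dots,b_l)=(4a_1,\dots,4a_k,-2\sum a_i,1)$. The total of this list is odd, and exactly $Z$ non-empty sets of indices have sum $0$.

Let $R$ be the least power of $2$ above $4\sum|b_i|$. Let $p_i$ be the $i$-th odd prime, $q_i$ its least power above $2lR$, and $Q=\prod q_i$. Two integers $\alpha_i\in[1,2R]$ satisfy $\alpha_iQ/q_i\equiv b_i\pmod R$. They differ by $R$, so we can choose one that is not divisible by $p_i$. Set
$$\theta_i=\alpha_iQ/q_i,\qquad H=\sum_i\theta_i,\qquad K=QR.$$
Then $H$ is odd and $H<Q$. Moreover, $H\equiv\theta_i\pmod{q_i}$, so $H$ is coprime to $Q$.

Let $0<x<H$. The integer $Q$ divides $x(H-x)$ if and only if $x$ is congruent to $0$ or to $\theta_i$ modulo each $q_i$. As $H<Q$, this means that $x=\sum_{i\in S}\theta_i$ for a unique non-empty proper set $S$ of indices.

Let $j\in\{1,2,4\}$. Since $H$ is odd, $R/j$ divides $x(H-x)$ if and only if it divides one of the two factors. Since $R/j>\sum|b_i|$, this happens exactly when the $b_i$ sum to $0$ on $S$ or on its complement. The two cases are exclusive, and each occurs $Z$ times. ∎

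**Theorem 2.** *Let $\sigma$ be $\kappa$ or $\pi$. Computing $|\mathcal M_{2,m}|\,\varrho_{\sigma,2,m}(c)$ from $m$ and $c$ is #P-complete. Deciding whether $\sigma(M)=c$ for some $M\in\mathcal M_{2,m}$ is NP-complete.*

*Proof.* Membership in #P and in NP is clear. Take $H$ and $K$ from Lemma 1, and let $g$ be the least power of $2$ above $2H^2$. Set $m=gH$ and $\lambda=H/(gK)$.

Consider $\pi$ first, and let $j\in\{1,2\}$. By Eq. (3), the ties at $1-j\lambda$ are the triples with $w>0$ and
$$u^2=g^2(H^2-2Kw/j).$$
The last factor is odd. Hence, $u=g(2x-H)$ for an integer $0<x<H$, and $w=2jx(H-x)/K$. By Lemma 1, $w$ is an integer if and only if $x\in\mathcal X$. In that case, $w=2jk_x$, where $k_x=x(H-x)/K$ is an integer below $H/4$.

The numbers $m$, $u$, and $w$ are even, and $|u|\le m-2g\le m-w$. Thus, Eq. (2) leaves $w+1$ choices for $v$, and there are $N_j=\sum_{x\in\mathcal X}(2jk_x+1)$ ties. It follows that $2N_1-N_2=2Z$, and that $N_1>0$ if and only if $Z>0$.

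Now consider a tie of $\kappa$ at $1-\lambda$. By Eq. (3),
$$(u-v)(u+v)=g^2(H^2-2Kw).$$
Since $|u\pm v|\le m$, we have $w\le H^2/K<H$. The factor $H^2-2Kw$ is odd, so $u-v$ and $u+v$ are non-zero, and the largest powers of $2$ dividing them have product $g^2$.

Suppose that $v\ne0$. The smaller of these two powers divides $2v$, so it is below $2H$. The larger one then exceeds $g^2/(2H)>m$, which is impossible. Hence, $v=0$, and there $\kappa$ and $\pi$ coincide. By the first part of the proof, each $x\in\mathcal X$ gives exactly one tie with $v=0$. Thus, $\kappa$ has $2Z$ ties at $1-\lambda$. ∎

### 3.2 Ordinary Thresholds and More Classes

The thresholds in Theorem 2 are very close to $1$. A second encoding removes this restriction. For a positive divisor $X$ of an integer $T$, let $\tau(X)=|\log(X/\sqrt T)|$.

**Lemma 3.** *From an instance of #Partition, a Las Vegas algorithm computes in polynomial expected time a positive integer $T\equiv1\pmod4$, a rational $\eta>0$, and an odd prime $q$ such that:*

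1. *exactly $Z$ positive divisors of $T$ have $\tau\le\eta$, and all the others have $\tau>3\eta$;*
2. *$\sqrt T\cosh\eta<q<\sqrt T\cosh3\eta$.*

*Both $\eta$ and $1/(\eta^2T)$ can be made smaller than any prescribed constant.*

*Proof.* We first arrange that every solution satisfies $\sum e_i=0$. Let $A=\sum a_i$, and replace each $a_i$ by the pair $3^iA+a_i$, $3^iA$. Suppose that the $i$-th pair is the last one to receive equal signs. It contributes at least $2\cdot3^iA$ in absolute value, while the other pairs contribute at most $A+2A\sum_{j<i}3^j<3^iA$. So every pair receives opposite signs in a solution, and $Z$ is unchanged. We keep the notation $a_1,\dots,a_k$ and $A$ for the new instance.

Let $b$ be the least integer such that $2^b\ge CkA$, where $C\ge8$ is a large constant. Set $\eta=k2^{-b}$ and $P=2^{b^3}$. Choose distinct primes $p_i\equiv1\pmod4$ such that
$$|\log p_i-\log P-8\eta a_i|\le2^{-b}.$$
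Set $T=\prod p_i$, and choose a prime $q$ as in claim 2.

These primes can be found efficiently. By the classical prime number theorem for progressions, the number of primes $p\le y$ with $p\equiv1\pmod4$ is $\frac12\operatorname{li}(y)+O(ye^{-c_0\sqrt{\log y}})$ for some $c_0>0$. Each of our intervals has relative length at least $4^{-b}$, and its left endpoint $y$ satisfies $b^3/2\le\log y=O(kb^3)$. For large $C$, such primes therefore form a fraction $\Omega(1/\log y)$ of its integers. It suffices to sample and to apply a deterministic primality test [2].

A divisor $X$ corresponds to the vector $e$ with $e_i=1$ exactly when $p_i$ divides $X$, and
$$\Big|2\log\frac{X}{\sqrt T}-\Big(\sum e_i\Big)\log P-8\eta\sum e_ia_i\Big|\le\eta .$$
A solution gives $2\tau\le\eta$. A non-solution with $\sum e_i=0$ gives $2\tau\ge7\eta$. If $\sum e_i\ne0$, then $2\tau\ge\log P-2$ because $8\eta A\le1$. This proves claim 1. The last assertion follows by increasing $C$. ∎

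The solutions of $x^2-y^2=T$ correspond to the factorisations $(x+y,x-y)=\pm(X,T/X)$. They satisfy $|x|=\sqrt T\cosh\tau(X)$ and $|y|=|x|\tanh\tau(X)$. Since $T\equiv1\pmod4$, we obtain the following fact.

> **(F)** The equation $x^2-y^2=T$ has exactly $2Z$ integer solutions with $|x|\le q$. In all of them, $x$ is odd, $y$ is even, and $|y|\le\eta q$.

**Theorem 4.** *Computing $\varrho_{\kappa,n,m}(c)$ is #P-hard under Las Vegas reductions in each of the following cases:*

1. *$n=2$ and $c$ is restricted to any fixed non-empty open interval $J\subseteq(0,1)$;*
2. *$n\ge2$ is any fixed integer.*

*Proof.* Take $T$, $\eta$, and $q$ from Lemma 3.

*Case 1.* Fix a rational $\beta>1$ such that $1-2\beta/(\beta^2+1)\in J$. Let $m$ be the least odd integer above $\beta q$ such that $q$ does not divide $m^2+T$. A quadratic polynomial has at most two roots modulo $q$, so $m\le\beta q+6$. Set
$$D_0=\frac{m^2+T}{2},\qquad c=1-\frac{mq}{D_0}.$$
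When $\eta$ is small and $T$ is large, both thresholds needed to count the ties at $c$ lie in $J$, and $\eta q\le m-q$.

A tie satisfies $w/D=q/D_0$. The latter fraction is reduced, and $D\le m^2<2D_0$. Hence, the ties are the matrices with $w=q$ and $D=D_0$, that is, with $w=q$ and $v^2-u^2=T$. By (F) and Eq. (2), there are $2Z$ of them.

*Case 2.* Set $m=2q^3+1$ and $c=1-2m(m-q)/(m^2-T)$.

We first bound the chance agreement of any $M\in\mathcal M_{n,m}$. Let $f_i=r_i+s_i$, so that $\sum f_i=2m$ and $4\sum r_is_i\le\sum f_i^2$. If all the $f_i$ are at most $m$, then $2\sum r_is_i\le m^2$. Otherwise, one of them is $m+\alpha$ with $0<\alpha\le t$, and the others sum to $m-\alpha$. In both situations,
$$2\sum r_is_i\le m^2+t^2. \tag{4}$$
If at least three $f_i$ are positive, then, in the second situation, the squares of the others sum to at most $(m-\alpha-1)^2+1$. So, when at least three classes are used,
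$$2\sum r_is_i\le m^2+\max\{0,\ t^2+t+1-m\}. \tag{5}$$

Let $M$ be a tie at $c$. By Eq. (4), $1-c\le2m/(m+t)$, while $1-c\ge2(m-q)/m$ by definition. Hence, $t\le q+q^2/(m-q)$, and so $t\le q$. Moreover,
$$2D=\frac{(m-t)(m^2-T)}{m-q}=m^2-T+(q-t)(m+q)+\frac{(q-t)(q^2-T)}{m-q}.$$
The last fraction lies in $[0,1)$ and must be an integer. As $q^2>T$, this forces $t=q$, and then $2\sum r_is_i=m^2+T$.

By Eq. (5), $M$ uses exactly two classes. On these, the tie conditions read $t=q$ and $u^2-v^2=T$. By (F) and Eq. (2), there are $2\binom n2Z$ ties. ∎

**Example 1.** Take $T=65$, $q=11$, and $m=25$ in the construction of Case 1. Then $c=14/69$. The factorisation $65=5\cdot13$ gives $|v|=9$ and $|u|=4$, while $65=1\cdot65$ violates $|v|\le11$. Thus, exactly four matrices in $\mathcal M_{2,25}$ have $\kappa=14/69$. They are obtained from $\begin{pmatrix}9&10\\1&5\end{pmatrix}$ by swapping the entries on either diagonal.

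## 4 Exact Significativity of Information Agreement

The values of IA are ratios of logarithms, and their ties are difficult to control. We study its smallest positive values instead. Call a matrix *minimal* if it has exactly two non-null rows and two non-null columns, and the resulting $2\times2$ submatrix has determinant $\pm1$.

**Lemma 5.** *If $M\in\mathcal M_{n,m}$ has $I>0$ and is not minimal, then $\mathrm{IA}(M)\ge18/(m^4\log3)$.*

*Proof.* Let $\Delta_{ij}=mM_{ij}-r_is_j$ and $S=\sum|\Delta_{ij}|$. The integer matrix $\Delta$ is non-null, and its rows and columns sum to $0$. So $S$ is even, $S\ge4$, and each row of $\Delta$ has absolute sum at most $S/2$.

Assume without loss of generality that $e=|\Delta_{11}|>0$. At most $1+S/2-e$ columns have $\Delta_{1j}\ne0$. If $\Delta_{1j}=0$ and $s_j>0$, then
$$\Delta_{11}s_j=m(M_{11}s_j-M_{1j}s_1)$$
is a non-zero multiple of $m$, so $s_j\ge m/e$. Since $s_1>0$, there are at most $e-1$ such columns. Thus, $M$ has at most $S/2$ non-null columns and, symmetrically, at most $S/2$ non-null rows.

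If $S=4$, then $M$ is minimal. Hence, $S\ge6$. Pinsker's inequality gives $I\ge S^2/(2m^4)$, and the marginal entropies are at most $\log(S/2)$. The claim follows because $S^2/\log(S/2)$ is increasing for $S\ge4$. ∎

**Theorem 6.** *For every fixed $n\ge2$, computing $\varrho_{\mathrm{IA},n,m}(c)$ is #P-hard under Las Vegas reductions. The same holds for $\varrho_{Y,2,m}(c)$ and $\varrho_{\phi,2,m}(c)$.*

*Proof.* Take $T$ and $\eta$ from Lemma 3, and set $h=4T+1$ and $m=2h$.

We first describe the minimal matrices, which we identify with their $2\times2$ submatrices. The determinant is $mM_{11}-r_1s_1=\pm1$, so $r_1$ and $s_1$ are odd. Write $r_1=h+2\alpha$ and $s_1=h+2\beta$. Since $4T\equiv-1\pmod h$,
$$\alpha\beta\equiv T\det M\pmod{4T+1}. \tag{6}$$
Conversely, choose a determinant $\pm1$ and integers $|\alpha|,|\beta|<h/2$ that satisfy Eq. (6). They determine exactly one such submatrix, because its entries $(r_is_j\pm1)/m$ are non-negative integers. Note that Eq. (6) implies $|\alpha\beta|=T$ or $|\alpha\beta|>3T$.

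We rescale the positive values of each measure by an increasing function. Let $\hat\sigma$ be
$$\frac{m^4\log2}{8}\,\mathrm{IA},\qquad \frac{h^2}{4}(\omega-1),\qquad\text{or}\qquad h^4\phi^2 .$$
Set $B=2/\log2$ for IA and $B=0$ for the other two measures, and let $\nu=\max\{|\alpha|,|\beta|\}$. We claim that, whenever the defining formula of $\sigma$ gives a positive value:

- **(a)** if $M$ is not minimal, then $\hat\sigma\ge1.4$;
- **(b)** if $M$ is minimal, then $\hat\sigma\ge1+4\nu^2/h^2$;
- **(c)** if $M$ is minimal and $\nu^2\le h$, then $\hat\sigma=1+\big(4\alpha^2+4\beta^2+B\nu^2+O(1)\big)/h^2$.

For $\phi$, the claims follow from $r_1r_2s_1s_2\le h^4$ and, on minimal matrices, from $r_1r_2s_1s_2=(h^2-4\alpha^2)(h^2-4\beta^2)$. For $Y$, we also use
$$\omega-1=\frac{\det M}{M_{12}M_{21}},\qquad M_{12}M_{21}=\frac{(r_1s_2-\det M)(r_2s_1-\det M)}{m^2}.$$
The last quantity is at most $r_1r_2s_1s_2/m^2$, and differs from it by $O(1)$ when $\det M=1$.

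For IA, claim (a) is Lemma 5. Let $M$ be minimal, and consider the segment from the product of the marginals to $M/m$. Along it, the marginals are constant and each cell changes by $\pm m^{-2}$. The mutual information and its derivative vanish at the starting point. By Taylor's theorem,
$$I=\frac1{2m^4}\sum_{i,j}\frac1{z_{ij}}$$
for some interior point $z$ of the segment.

The rows of $z$ sum to $1/2\pm\alpha/h$. By the Cauchy–Schwarz inequality on each row, $\sum1/z_{ij}\ge16/(1-4\alpha^2/h^2)$. The same holds for $\beta$, and the entropies are at most $\log2$. This proves (b). If $\nu^2\le h$, then
$$\sum_{i,j}\frac1{z_{ij}}=\frac{16}{(1-4\alpha^2/h^2)(1-4\beta^2/h^2)}+O(h^{-2}),$$
and the smaller entropy is $\log2-2\nu^2/h^2+O(h^{-2})$. This proves (c).

Now let $f(\tau)=8\cosh2\tau+Be^{2\tau}$. For small $\eta$, we have $f(2\eta)<11$. We can compute in polynomial time a rational $c>0$ whose rescaled value is within $h^{-2}$ of $1+Tf(2\eta)/h^2$. Two evaluations of the significativity give the number of matrices with $\sigma\in[m^{-4},c)$. For large $T$, this interval contains none of the conventional values. By (a) and (b), it contains all the positive values below $c$.

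A matrix in this interval has $\hat\sigma<1+12T/h^2$. By (a), it is minimal. By (b), $\nu^2<3T$, so $|\alpha\beta|=T$. Claim (c) then reads
$$h^2(\hat\sigma-1)=Tf(\tau(|\alpha|))+O(1).$$
Both $f(2\eta)-f(\eta)$ and $f(3\eta)-f(2\eta)$ exceed $\eta^2$, and $\eta^2T$ is large. By Lemma 3, the matrices in the interval are therefore exactly the minimal ones with $\sigma>0$, $|\alpha\beta|=T$, and $\tau(|\alpha|)\le\eta$.

For IA, we may choose the two rows, the two columns, and the signs of $\alpha$ and $\beta$. This gives $4\binom n2^2Z$ matrices. For $Y$ and $\phi$, the determinant must be $+1$, and there are $2Z$ matrices. ∎

## 5 Approximation with Relative Error

Let $0\le c\le1$, $N=n(n-1)$, and $W=(1-c)m$. With $p_e=\sum r_is_i/m^2$, the matrices having $\kappa\ge c$ form the set
$$U=\{M\in\mathcal M_{n,m}\mid w\le W(1-p_e)\}.$$
A diagonal with sum $m-w$ has $G(w)=\binom{w+N-1}{N-1}$ *completions* to a matrix in $\mathcal M_{n,m}$. So $\ell(w)=G(w)\binom{m-w+n-1}{n-1}$ matrices have $w$ disagreements. Let $F(x)=\sum_{w\le x}\ell(w)$. Clearly, $|U|\le F(W)$.

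**Example 2.** As $m\to\infty$, the law of $w/m$ tends to the $\mathrm{Beta}(N,n)$ law. Hence, the $p$-value of $c$ is asymptotically at most $\binom{n^2-1}{n-1}(1-c)^N$. For $c=0.7$, this bound is below $4\cdot10^{-7}$ when $n=5$, and below $2\cdot10^{-35}$ when $n=10$.

On the integers in $[0,m]$, $F$ is a polynomial of degree less than $n^2$, so it can be evaluated in polynomial time by interpolation. In particular, the significativity of the raw agreement $t/m$ is easy, and the hardness of $\kappa$ is due to the correction for chance.

We can also sample uniformly from $\{w\le W\}$ in polynomial time. We draw $w$ by binary search on $F$, and then draw the diagonal and its completion as uniform weak compositions. The next lemma bounds the chance that such a sample falls in $U$.

**Lemma 7.** *Let $m\ge12$ and $W\ge1$. Set $\theta=\log(1+N/W)$ and $z=\theta W/n$, so that $z\le n$. Then $F(W)\le e^{O(z+\log n)}|U|$, with an absolute implied constant.*

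*Proof.* Condition a uniform matrix on $w$. Its diagonal and off-diagonal parts are independent uniform weak compositions. Distinct off-diagonal entries have non-positive covariance, since they are exchangeable and have a fixed sum. Hence,
$$\operatorname{Cov}(r_i,s_i)\le\operatorname{Var}(M_{ii})=\frac{t(t+n)(n-1)}{n^2(n+1)}.$$
As $r_i$ and $s_i$ have mean $m/n$, the mean of $p_e$ is at most $\bar p=\frac2{n+1}+\frac1m\le\frac34$. Let $W'=(1-\frac76\bar p)W\ge W/8$. Markov's inequality gives $|U|\ge F(W')/7$.

The second factor of $\ell(w)$ decreases with $w$. So, for every integer $x\in[1,m]$,
$$\frac{\ell(x)}{F(x-1)}\le\frac{G(x)}{\sum_{w<x}G(w)}=\frac Nx .$$
Thus, $F(x)/F(x-1)\le1+8N/W\le e^{8\theta}$ for $x>W'$. It follows that $F(W)\le7e^{8\theta(W-W'+1)}|U|$. Finally, $W-W'=O(W/n+1)$ and $\theta\le2\log n$. ∎

Hence, $e^{O(n)}\varepsilon^{-2}$ samples from $\{w\le W\}$ estimate the $p$-value with relative error $\varepsilon$, uniformly in $m$ and $c$. Constraining also the sum of the squares of the diagonal removes the exponential factor.

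**Theorem 8.** *There is a randomised algorithm that, given $n$, $m$, a rational $c$, and $\varepsilon\in(0,1/2]$, returns with probability at least $3/4$ a number within a factor $1\pm\varepsilon$ of $1-\varrho_{\kappa,n,m}(c)$. Its running time is polynomial in $n$, $\log m$, $1/\varepsilon$, and the length of $c$.*

*Proof.* See Appendix A. ∎

## 6 Conclusion

This work showed that no exact algorithm for the significativity of the standard nonlinear agreement measures runs in polynomial time, even for two classes, unless all of #P can be computed in randomised polynomial time. It also showed that the $p$-value of Cohen's $\kappa$ can be approximated efficiently at every order of magnitude.

The lower bounds concern time polynomial in the number of digits of $m$. They do not prevent exact evaluation on small data sets. The exponents in Theorem 8 have not been optimised, and the simple estimator following Lemma 7 is the natural choice for few classes.

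Two questions remain open. The first is whether the reductions in Theorems 4 and 6 can be made deterministic. They use randomness only to find primes in short intervals. The second is whether Theorem 8 extends to information agreement.

## Appendix A. Proof of Theorem 8

If $c>1$, the answer is $0$. Suppose that $c<0$. The quantity $mt-\sum r_is_i$ sums to $0$ over the $n$ cyclic shifts of the columns of any matrix. So one of the shifts has $\kappa\ge0$, the $p$-value is at least $1/n$, and uniform sampling suffices.

Let $0\le c\le1$, and use the notation of Section 5. If $m<12$, we enumerate. If $W<1$, then $U$ consists of the diagonal matrices. In the remaining cases, set
$$\mu=W/N,\qquad h=1+\mu,\qquad L=\log(n/\varepsilon).$$
Then $\theta=\log(1+1/\mu)$. The elementary bounds $\frac{x}{1+x}\le\log(1+x)\le\frac{x}{\sqrt{1+x}}$ for $x\ge0$ give
$$\theta\mu\le1\le\theta h\le1+2\log n,\qquad\theta^2\mu h\le1. \tag{7}$$

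Let $C_0$ be a large absolute constant. If $z<C_0L$, then $F(W)/|U|$ is polynomial in $n/\varepsilon$ by Lemma 7, and sampling from $\{w\le W\}$ suffices. From now on, $z\ge C_0L$. Consequently,
$$n\ge z\ge C_0L,\qquad W\ge n,\qquad \frac Wn\le hz=O\Big(\frac{W\log n}{n}\Big),\qquad F(W)\le e^{O(z)}|U|. \tag{8}$$
No constant below depends on $C_0$, which is fixed last. In particular, $n$ and $z$ may be assumed large.

Let $\delta$, $\xi$, and $\zeta$ be the diagonal, the vector of the off-diagonal row sums, and the vector of the off-diagonal column sums, each centred to have sum $0$. Then $r_i=m/n+\delta_i+\xi_i$ and $s_i=m/n+\delta_i+\zeta_i$. With the Euclidean norm, define
$$\Pi=\frac W{m^2}\|\delta\|^2,\qquad E_1=\frac W{m^2}\langle\delta,\xi+\zeta\rangle,\qquad E_2=\frac W{m^2}\langle\xi,\zeta\rangle,$$
and $\Phi=w-W+W/n+\Pi$. The quantities $w$, $\Pi$, and $\Phi$ depend only on the diagonal, and
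$$M\in U\iff\Phi+E_1+E_2\le0. \tag{9}$$
We will repeatedly use $W/m^2\le1/W$.

**Lemma 9.** *Let $X$ be a uniform weak composition of $w\le W$ in $N$ parts. If $a\in\mathbb R^N$ has sum $0$ and $\|a\|_\infty\le1/(4h)$, then $\mathbb E\,e^{\langle a,X\rangle}\le e^{4\mu h\|a\|^2}$.*

*Proof.* Let $y_i=e^{a_i}-1$. Then $|y_i|\le2|a_i|$ and $0\le\sum y_i\le\|a\|^2$. For non-negative integers $k_i$ with sum $k$,
$$\mathbb E\prod_i\binom{X_i}{k_i}=\frac{w(w-1)\cdots(w-k+1)}{N(N+1)\cdots(N+k-1)}\in[0,\mu^k],$$
and this value depends only on $k$. Let $H_k$ be the complete homogeneous symmetric polynomials and $P_j$ the power sums. They satisfy $\sum_kH_kx^k=\exp(\sum_jP_jx^j/j)$. Hence,
$$\mathbb E\prod_i(1+y_i)^{X_i}\le\sum_k\mu^k|H_k(y)|\le\exp\sum_{j\ge1}\frac{\mu^j|P_j(y)|}{j}.$$
Since $\mu|y_i|\le1/2$, the exponent is at most $\mu\|a\|^2+\mu^2\|y\|^2\le4\mu h\|a\|^2$. ∎

For a constant $K$, call a matrix *typical* if $\|\xi\|$ and $\|\zeta\|$ are at most $K\sqrt{Wh}$. Let $J$ be the set of the integers in $[W-Khz,W]$.

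**Lemma 10.** *If $K$ is a large enough absolute constant, then:*

1. *at least $3/4$ of the completions of any diagonal with $w\le W$ are typical;*
2. *all but at most $\varepsilon|U|/8$ matrices in $U$ are typical and have $w\in J$.*

*Proof.* Fix a diagonal with $w\le W$ and draw a uniform completion. Let $g$ be an independent standard Gaussian vector in the hyperplane $\sum g_i=0$ of $\mathbb R^n$. Let $\mathcal G$ be the event that $\|g\|\le3\sqrt n$ and $\|g\|_\infty\le3\sqrt z$. It fails with probability at most $e^{-2n}+2ne^{-9z/2}\le e^{-z}$. For fixed $\xi$, the event $\langle g,\xi\rangle\ge\sqrt z\,\|\xi\|$ has probability at least $2e^{-z}$. Thus, with $\beta=\frac1{12}\sqrt{z/(Wh)}$,
$$e^{\beta\sqrt z\|\xi\|}\le e^{z}\,\mathbb E_g\big[\mathbf 1_{\mathcal G}\,e^{\beta\langle g,\xi\rangle}\big].$$

On $\mathcal G$, consider the coefficients $a_{ij}=\beta g_i$ for $i\ne j$. They sum to $0$. By Eq. (7), $z^2h\le W$, so $\|a\|_\infty\le1/(4h)$. Moreover, $4\mu h\|a\|^2\le36Wh\beta^2=z/4$. Lemma 9 gives $\mathbb E\,e^{\beta\sqrt z\|\xi\|}\le e^{2z}$, and the same holds for $\zeta$. By Markov's inequality, a completion fails to be typical with probability at most $2e^{(2-K/12)z}$.

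Next, let $1\le w\le W(1-4/n)$. Then $m-w\ge4W/n$, so
$$\frac{\ell(w-1)}{\ell(w)}=\frac{1+(n-1)/(m-w+1)}{1+(N-1)/w}\le\frac{1+1/(4\mu)}{1+1/\mu}=1-\frac3{4h}.$$
Since $W/n\le hz$, we can apply this inequality $\lfloor(K-4)hz\rfloor$ times to each term of $F(W-Khz)$. We get $F(W-Khz)\le e^{-3(K-5)z/4}F(W)$.

By Eq. (8), for large $K$ there are at most $e^{-z}|U|\le\varepsilon|U|/8$ exceptional matrices. ∎

Fix such a $K$. A typical matrix has $|E_2|\le K^2h$ and $|E_1|\le2K\sqrt{h\Pi}$. If it also lies in $U$ and has $w\in J$, then Eq. (9) gives
$$\Pi\le Khz+2K\sqrt{h\Pi}+K^2h.$$
So $\Pi\le K_1hz$ for a constant $K_1$, which we take to be at least $K+1$. Call a diagonal *admissible* if $w\in J$ and $\Pi\le K_1hz$.

**Lemma 11.** *For a uniform completion of a diagonal with $w\le W$ and $\Pi\le(K_1+1)hz$, we have $\mathbb E\,e^{\pm3\theta E_1}\le e^{O(L)}$.*

*Proof.* We have $\pm3\theta E_1=\sum_{i\ne j}a_{ij}M_{ij}$ with $a_{ij}=\pm3\theta W(\delta_i+\delta_j)/m^2$. These coefficients sum to $0$, and
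$$\|a\|_\infty^2\le36\,\theta^2\Pi/W,\qquad\|a\|^2\le36\,n\theta^2\Pi/W.$$
Since $\Pi/W=O(\theta h/n)$, Eq. (7) gives $h^2\|a\|^2_\infty=O(\log^3n/n)$, which is below $1/16$ for large $n$. It also gives $\mu h\|a\|^2=O(\theta h)=O(L)$. The claim follows from Lemma 9. ∎

Let $B_w(y)$ be the set of the matrices with $w$ disagreements, an admissible diagonal, and $\Phi\le y$.

**Lemma 12.** *For all $w\in J$ and $y\ge0$, we have $W|B_w(y)|\le e^{2\theta y+O(L)}|U|$.*

*Proof.* By Lemmas 10 and 11, and since $h=O(L/\theta)$, there is a positive $y_1=O(L/\theta)$ with the following property. For any diagonal as in Lemma 11, at least half of the completions have $E_1+E_2\le y_1$. If that diagonal has $\Phi\le-y_1$, these completions lie in $U$.

Admissible diagonals have $\Phi\le(K_1+1)hz$, so we may assume that $y=O(hz)$. Let $j$ be an integer in $[y+y_1+1,\ y+y_1+2+1/\theta]$. Then $j=O(hz)$, and $w-j\ge W/2$ by Eq. (8).

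Take a diagonal that occurs in $B_w(y)$, and add $\lfloor j/n\rfloor$ to each entry. Then add $1$ to a block of $j\bmod n$ cyclically consecutive entries on which $\delta$ has a non-positive sum. Such a block exists by averaging. This map is at most $n$-to-one, and it lowers $w$ by $j$. It increases $\|\delta\|^2$ by at most $n$, so it increases $\Pi$ by at most $n/W\le1$. Hence, the new diagonal satisfies the hypotheses of Lemma 11 and has $\Phi\le-y_1$.

Moreover, $G(w)/G(w-j)\le(1+2/\mu)^j\le e^{2\theta j}$. It follows that
$$|B_w(y)|\le2n\,e^{2\theta j}\,|\{M\in U\mid M\text{ has }w-j\text{ disagreements}\}|.$$
There are at least $1/\theta$ choices of $j$, and the sets on the right are disjoint. Summing over $j$ gives $|B_w(y)|/\theta\le e^{2\theta y+O(L)}|U|$. The claim follows because $W\theta\le N$. ∎

*Proof of Theorem 8.* For $y\ge0$, consider the typical matrices in $U$ with $w\in J$ and $y<\Phi\le y+1/\theta$. Their diagonals are admissible, and they have $E_1\le K^2h-y$ by Eq. (9). By Lemma 11, this holds for a fraction at most $e^{-3\theta y+O(L)}$ of the completions of each diagonal. Since $|J|\le W$, Lemma 12 bounds the number of these matrices by $e^{-\theta y+O(L)}|U|$.

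Let $y_2=C_1L/\theta$ for a large constant $C_1$, and sum this bound over $y=y_2+i/\theta$ for $i\ge0$. Together with Lemma 10, this shows that $\bigcup_{w\in J}B_w(y_2)$ contains all but at most $\varepsilon|U|/4$ elements of $U$.

It remains to sample from a slightly larger set. Let $b=\lceil m/n^2\rceil$, and write $M_{ii}=bk_i+e_i$ with $0\le e_i<b$ and $0\le k_i\le n^2$. Define $\hat\Phi$ as $\Phi$, but with $b^2\sum k_i^2-t^2/n$ in place of $\|\delta\|^2=\sum M_{ii}^2-t^2/n$. The two expressions differ by at most $2m(b-1)\le2m^2/n^2$. Hence,
$$0\le\Phi-\hat\Phi\le2W/n^2\le2/\theta.$$

For $w\in J$, let $\hat B_w$ be the set of all the matrices with $w$ disagreements and $\hat\Phi\le y_2$. They have $\Pi\le Khz+y_2+2/\theta$. This is at most $(K+1)hz$ when $C_0\ge C_1+2$, so their diagonals are admissible. Thus,
$$B_w(y_2)\subseteq\hat B_w\subseteq B_w(y_2+2/\theta).$$

The set $\hat B_w$ can be counted and sampled uniformly in polynomial time. Dynamic programming tabulates the vectors $(k_i)$ by $\sum k_i$ and $\sum k_i^2$, which take polynomially many values. Inclusion–exclusion counts the vectors $(e_i)$ with the required sum $m-w-b\sum k_i$. To sample, we draw a table entry with the resulting weights and trace it back. We then draw the $e_i$ one at a time, by binary search on the same kind of counts, and finally draw a uniform completion. The real numbers $Khz$ and $y_2$ are rounded up to rationals, which affects only the constants.

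The algorithm draws $w$ uniformly from $J$ and $M$ uniformly from $\hat B_w$, and it records
$$V=|J|\,|\hat B_w|\,\mathbf 1_U(M),$$
with $V=0$ if $\hat B_w$ is empty. We have shown that $(1-\varepsilon/4)|U|\le\mathbb EV\le|U|$. By Lemma 12, $0\le V\le\Gamma|U|$ with $\Gamma=(n/\varepsilon)^{O(1)}$. By Chebyshev's inequality, the average of $\lceil16\Gamma/\varepsilon^2\rceil$ independent copies of $V$ is within a factor $1\pm\varepsilon$ of $|U|$ with probability at least $3/4$. Dividing it by $|\mathcal M_{n,m}|$ completes the proof. ∎
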